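# Quantum Cut Sparsifiers for Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu, Brakensiek, Kothari and Putterman [2026] proved that the Quantum Cut Hamiltonian of any $n$-vertex graph can be sparsified to $\widetilde O(n/\varepsilon^2)$ terms. Their analysis runs through the harmonic levels of the hypercube. We use these levels to define Hamiltonians on hypergraphs. Every interaction on a set $e$ of qubits with the symmetries of a Quantum Cut edge is a function $\phi(J_e)$ of the harmonic level $J_e$ of those qubits. We ask when sums of such terms can be sparsified if hyperedges are arbitrarily large.

We show that $\widetilde O(n/\varepsilon^2)$ terms suffice whenever the penalties $\phi$ are nondecreasing, subadditive and zero at zero. The bound is independent of the hyperedge sizes, the weights and the local dimension. In particular, every block shuffle on the symmetric group is spectrally approximated by $\widetilde O(n/\varepsilon^2)$ of its blocks. For power penalties $J_e^p$ on qubits we find a sharp threshold at $p=2$: for fixed $p>0$ and fixed $\varepsilon\le 1/2$, the worst-case sparsifier size is $n^{\max(1,p/2)}$ up to logarithmic factors.

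## 1 Introduction

A sparsifier replaces a sum of many terms by a reweighted sum of a few of them, while nearly preserving the value on every input. Benczúr and Karger [BK96] did this for the cuts of a graph using a near-linear number of edges. For hypergraphs, early bounds lost a factor of the *rank*, the size of the largest hyperedge [KK15]. That factor was later removed, first for cuts [CKN20] and then for spectral energies [KKTY21b].

Recently, sparsification has been extended to quantum Hamiltonians [BBP26]. The Quantum Cut Hamiltonian of a weighted graph $G$ is
$$\mathcal L_G=\sum_{\{u,v\}}w_{uv}\mathcal L_{uv},\qquad \mathcal L_{uv}=1-(uv),$$
where $(uv)$ swaps two qubits. Basu, Brakensiek, Kothari and Putterman [BBKP26] showed that it always has a sparsifier with $O(n\log^{11}(n)/\varepsilon^2)$ edges. Their proof splits the state space into *harmonic levels*. On a set $A$ of qubits, level $j$ is the eigenspace on which the clique $\mathcal L_{K_A}$ equals $j(|A|+1-j)$, for $0\le j\le |A|/2$. Let $J_A$ be the operator that equals $j$ on level $j$. In physical terms, $J_A$ is $|A|/2$ minus the total spin of $A$.

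These levels also tell us what a Quantum Cut *hyperedge* should be. The term $\mathcal L_{uv}=2J_{\{u,v\}}$ is invariant under permuting its qubits and under applying one unitary to all of them. By Schur–Weyl duality, the operators on a set $e$ with these two symmetries are exactly the functions $\phi(J_e)$. We therefore study
$$H=\sum_{e\in E}\phi_e(J_e),\tag{1}$$
where $E$ is a finite multiset of subsets of $[n]$. The *penalty* $\phi_e:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ satisfies $\phi_e(0)=0$ and absorbs the weight of $e$.

**Definition 1.1.** An *$\varepsilon$-sparsifier* of a sum $H=\sum_e h_e$ of positive semidefinite terms is a sum $\widetilde H=\sum_e\mu_eh_e$ with $\mu_e\ge0$ and
$$(1-\varepsilon)H\preceq\widetilde H\preceq(1+\varepsilon)H.$$
Its *size* is the number of nonzero $\mu_e$.

The sum (1) can have exponentially many noncommuting terms, each acting on most of the qubits. Our question is:

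> *For which penalties do quantum hypergraph cuts have near-linear sparsifiers, regardless of the rank?*

### 1.1 Our Results

Throughout, $n\ge2$ and $\varepsilon\in(0,1)$, and $\widetilde O$ hides powers of $\log(n/\varepsilon)$. A penalty is *subadditive* if $\phi(i+j)\le\phi(i)+\phi(j)$. Every concave penalty is subadditive.

**Theorem 1.2 (Main).** If every $\phi_e$ is nondecreasing and subadditive, then $H$ has an $\varepsilon$-sparsifier of size $O(n\log^{10}(n/\varepsilon)/\varepsilon^2)$.

In Section 3 we define $J_e$ in the group algebra of the symmetric group, and we prove Theorem 1.2 there. One sparsifier therefore works for qudits of every dimension. At rank two we recover the existence theorem of [BBKP26]. For $\varepsilon\ge n^{-1/2}$ the size is optimal up to logarithms, already for classical graph cuts [ACK+16].

Theorem 1.2 covers $J_e^p$ for $0<p\le1$. For larger powers, near-linear size persists up to $p=2$ and no further.

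**Theorem 1.3.** Fix $p>1$. Let $2\le r\le n$ and $\beta=\min(r,\sqrt n)^{\max(p-2,0)}$.

1. On $n$ qubits, every $H=\sum_e w_eJ_e^p$ with $w_e\ge0$ and rank at most $r$ has an $\varepsilon$-sparsifier of size $\widetilde O_p(n\beta/\varepsilon^{p+4})$.
2. For some such $H$, every $\frac12$-sparsifier has size $\Omega_p(n\beta)$.

With unrestricted rank, $n\beta=n^{\max(1,p/2)}$.

### 1.2 Quantum Hypergraph Cuts and Block Shuffles

The most basic penalty is $\min(j,1)$. It gives the term $1-\Pi_e$, where $\Pi_e$ averages over all permutations of $e$. On a basis state $|S\rangle$ its energy is $1-\binom{|e|}{|S\cap e|}^{-1}$, which is within a factor two of the indicator that $S$ cuts $e$.

The sum $\sum_e w_e(1-\Pi_e)$ is the Laplacian of the *block shuffle*, the Markov chain that uniformly reshuffles the labels in $e$ at rate $w_e$ (see [AKP25]). On $k$-subsets of $[n]$ it redistributes the tokens inside $e$. At rank two this is the walk on the level $k$ Kikuchi graph.

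**Corollary 1.4.** Every block shuffle on $n$ labels can be reweighted onto $\widetilde O(n/\varepsilon^2)$ of its blocks so that the Dirichlet form of every function on $\mathfrak S_n$ is preserved within a factor $1\pm\varepsilon$.

### 1.3 Challenges in Proving Theorem 1.2

Three natural approaches lose polynomial factors.

1. One could replace each hyperedge by a clique. But the nonzero eigenvalues of $\mathcal L_{K_e}$ range from $|e|$ to about $|e|^2/4$, whereas $1-\Pi_e$ is a projection.
2. General results on sums of positive semidefinite matrices [BKLM26] pay the logarithm of the dimension, which is already of order $n$ for qubits.
3. One could partition into expanders and set aside the crossing hyperedges. Suppose, however, that each hyperedge has $r-1$ vertices in a small cluster and one random vertex elsewhere. Separating the clusters cuts almost every hyperedge. Yet they are joined only by single vertices, while the term $J_e$ has norm of order $r$.

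### 1.4 Our Techniques

**Measuring error by the level.** We repeatedly double or delete terms according to random signs. For terms inside a set $U$, the resulting error is bounded by a variance term plus a multiple of $J_U$. This is a form of the level-by-level concentration argument of [BBKP26].

**Trimming hyperedges.** For each dyadic $t$ we find clusters $U$ such that most hyperedges have fewer than $t$ vertices outside their cluster. In exchange for this slack, the hyperedges of a cluster dominate $J_U$ by an extra factor of $t$. The proof compares a hyperedge with its matchings of at most $t$ edges.

**Telescoping.** Trimming at successive scales gives a chain $e=e_0\supseteq e_1\supseteq\cdots$. Levels of nested sets commute. Hence $\phi(J_e)$ is a sum of positive increments, and subadditivity bounds the increment at scale $t$ by $2\phi(t)$. The clusters at scale $t$ can absorb terms of that size.

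**Subsampling qubits.** For $p>1$, we estimate a level of order $t$ from roughly a $1/t$ fraction of the qubits. This lowers the level of the whole cluster by the same factor, which moves the threshold from linear to quadratic growth.

### 1.5 Related Work

**Hypergraphs.** The classical counterparts of (1) are cardinality-based cut functions [VBK22]. Sums of symmetric submodular functions have near-linear sparsifiers [JLLS23]. Expander decompositions were applied to hypergraph sparsification, with rank-dependent bounds, in [KKTY21a]. The idea of choosing a good graph inside a hypergraph comes from [CKN20, KKTY21b]. Section 5 adapts the hypergraph Cheeger argument of [CLTZ18] and the reweighted eigenvalues of [LTW23]. Our treatment of weights varies the bucketing in [ST11, BBKP26].

**The symmetric group.** Lemma 3.2 is the comparison method of Alon and Kozma [AK20], in the form used by Hermon, Kozma and Salez [HKS26]. Alon [Alo26] obtains it without the logarithm on levels up to $n/2$. Cayley graphs on a group $\Gamma$ have sparsifiers with $\operatorname{polylog}|\Gamma|$ generators [HLMPZ26]. That result selects individual permutations, whereas we must select whole hyperedges. The conclusion of [BBKP26] anticipates that higher locality will need a hypergraph octopus inequality. For the interactions (1), the inequality for graphs is enough.

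### 1.6 Outline

Sections 2 and 3 collect the tools. Section 4 bounds signed sums and Section 5 constructs the decomposition. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

We write $m$ for the number of hyperedges and $\Lambda=\lceil\log_2m\rceil$. For $x\in\mathbb R^U$, let $\operatorname{Var}(x)=\min_c\sum_{v\in U}(x_v-c)^2$. The ordinary Laplacian of a graph $G$ is $L_G$.

Let $\mathfrak S_A$ be the symmetric group on $A$. For Hermitian $X,Y\in\mathbb C[\mathfrak S_A]$, we write $X\preceq Y$ if this holds in the regular representation. It then holds in every unitary representation.

**Fact 2.1 (Octopus inequality [CLR10]).** For a vertex $o$ and weights $c_v\ge0$ on the other vertices,
$$\sum_{\{u,v\}}c_uc_v\mathcal L_{uv}\preceq\Big(\sum_vc_v\Big)\sum_vc_v\mathcal L_{ov}.$$

**Fact 2.2 ([Tro12, Lemmas 3.4 and 4.3]).** For Hermitian $d\times d$ matrices $X_i$ and independent uniform signs $\sigma_i$,
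$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\sigma_iX_i-\sum_iX_i^2\Big)\le d.$$

We use the standard halving scheme (see [Tal90]).

**Lemma 2.3.** Fix constants $K,c,\kappa\ge1$, let $n_0\ge2$, and put $\rho(m)=K(\ln m)^c(n_0/m)^{1/\kappa}$. Consider a class of sums of positive semidefinite terms that is closed under reweighting. Suppose that, for all sufficiently large $m$ with $\rho(m)\le1$, every $H$ in the class with $m$ terms has a set $E'$ of at least $4m/5$ terms and signs $\sigma_e$ with
$$\pm\sum_{e\in E'}\sigma_eh_e\preceq\rho(m)H.$$
Then every $H$ in the class has an $\varepsilon$-sparsifier of size $O\big(n_0\log^{c\kappa}(n_0/\varepsilon)/\varepsilon^\kappa\big)$.

*Proof.* Negating all signs if necessary, assume that at least half are negative. Multiplying $h_e$ by $1+\sigma_e$ for $e\in E'$ leaves at most $3m/5$ terms. Repeat while $m>m_0$, where $m_0$ is the claimed size with a large constant. For $m\ge m_0$ we have $\rho(m)\le\rho(m_0)(m_0/m)^{1/(2\kappa)}$. The errors thus sum to $O(\rho(m_0))\le\varepsilon/2$, and together they distort $H$ by a factor within $1\pm\varepsilon$. ∎

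In the upper bounds we may therefore assume that $m\ge n$ and that $m$ is sufficiently large.

## 3 Harmonic Levels and the Symmetric Group

The irreducible representations $S^\lambda$ of $\mathfrak S_A$ are indexed by partitions $\lambda$ of $|A|$. We use their standard properties from [Sag01]. Define $J_A$ to be the central element of $\mathbb C[\mathfrak S_A]$ that acts on $S^\lambda$ as $|A|-\lambda_1$, and put $J_\emptyset=0$. On qubits only the partitions $(|A|-j,j)$ occur, and this agrees with the earlier definition.

**Lemma 3.1.** Let $B\subseteq A$.

1. $J_A$ and $J_B$ commute, and $J_B\preceq J_A\preceq J_B+|A\setminus B|$.
2. If $M$ is a matching in $A$ with at most $t$ edges, then $\mathcal L_M\preceq2\min(J_A,t)$.
3. In the regular representation of $\mathfrak S_A$, the eigenspace $J_A=j$ has dimension at most $|A|^{2j}$.
4. $\mathcal L_{K_A}\succeq\frac{|A|}2J_A$.

*Proof.* Item 1 follows from centrality and the branching rule, since removing a box lowers $|\lambda|-\lambda_1$ by zero or one.

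By Young's rule, every $S^\lambda$ of level $j$ occurs in the permutation representation on ordered $j$-tuples of distinct vertices. There a product of $j+1$ operators $\mathcal L_{uv}$ on disjoint pairs vanishes, because each tuple avoids one of the pairs. So at most $j$ of the commuting projections $\mathcal L_{uv}/2$, $uv\in M$, can equal one simultaneously. This proves item 2.

The same representation shows that the numbers $\dim S^\lambda$ at level $j$ sum to at most $|A|^j$. Their squares sum to at most $|A|^{2j}$, which is item 3.

Finally, with $a=|A|$, the clique acts on $S^\lambda$ as $\binom a2$ minus the sum of the contents of $\lambda$. That sum is at most $\sum_i\binom{\lambda_i}2\le a(\lambda_1-1)/2$, giving item 4. ∎

**Lemma 3.2.** Let $G$ be a weighted graph on $U$ with $x^{\mathsf T}L_Gx\ge\gamma\operatorname{Var}(x)$ for all $x$, where $\gamma>0$. Then
$$\mathcal L_G\succeq\frac{\gamma}{4\ln(2|U|)}J_U.$$

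*Proof.* For a symmetric stochastic matrix $P$, let $\mathcal L_P=\sum_{\{u,v\}}P_{uv}\mathcal L_{uv}$. Apply Fact 2.1 at $o$ and add in the pairs containing $o$:
$$\sum_{\{u,v\}\subseteq U}P_{ou}P_{ov}\mathcal L_{uv}\preceq\big((1-P_{oo})+P_{oo}\big)\sum_{v\ne o}P_{ov}\mathcal L_{ov}.$$
Summing over $o$ gives $\mathcal L_{P^2}\preceq2\mathcal L_P$.

Let $T=\ln(2|U|)/\gamma$ and $P=I-2^{-s}TL_G$, with $s$ large enough that $P$ is stochastic and positive semidefinite. The nontrivial eigenvalues of $P^{2^s}$ are at most $1/(2|U|)$, so its entries are at least $1/(2|U|)$. Hence
$$\frac{\mathcal L_{K_U}}{2|U|}\preceq\mathcal L_{P^{2^s}}\preceq2^s\mathcal L_P=T\mathcal L_G.$$
Lemma 3.1(4) finishes the proof. ∎

**Lemma 3.3.** If $F$ is a connected hypergraph on a vertex set $C\subseteq[n]$, then
$$J_C\preceq8n^3\ln(2n)\sum_{e\in F}\min(J_e,1).$$

*Proof.* Take a spanning tree $G$ of $C$ whose edges each lie in a hyperedge. Cauchy–Schwarz along paths to a root gives $\operatorname{Var}(x)\le n^2x^{\mathsf T}L_Gx$. Apply Lemma 3.2, and then Lemma 3.1(2) to each tree edge. ∎

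## 4 Bounding Signed Sums by the Harmonic Level

**Lemma 4.1.** Let $U\subseteq[n]$ and $\theta>0$. Let $X_i\in\mathbb C[\mathfrak S_U]$ be Hermitian elements that vanish on $\ker J_U$. With probability at least $1-m^{-6}$ over independent uniform signs,
$$\pm\sum_i\sigma_iX_i\preceq\theta\sum_iX_i^2+\frac{10\ln m}{\theta}J_U.$$

*Proof.* Work in the regular representation of $\mathfrak S_U$. Each $X_i$ preserves the eigenspaces of $J_U$, and both sides vanish at level zero. Level $j\ge1$ has dimension at most $m^{2j}$. Apply Fact 2.2 to the matrices $\pm\theta X_i$ on that level. By Markov's inequality, the claim fails there with probability at most $2m^{2j-10j}$. These probabilities sum to at most $m^{-6}$. ∎

## 5 A Trimmed Expander Decomposition

To use Lemma 4.1 we need clusters whose level is dominated by the Hamiltonian.

**Theorem 5.1.** Fix an integer $b\ge0$. Let $E$ consist of $m\ge n$ nonempty hyperedges with weights $a_e>0$, where $m$ is sufficiently large. Let $1\le t\le n$ be an integer. Then $E$ can be partitioned into groups $g$, each with a vertex set $U_g$, a number $a_g$ and a positive semidefinite $Y_g\in\mathbb C[\mathfrak S_{U_g}]$, such that $a_g\le a_e<2a_g$ for $e\in g$ and:

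1. All but $m/(10\Lambda)$ hyperedges satisfy $|e\setminus U_g|<t$ for their group $g$.
2. With $D=\Theta_b\big(m/(n\Lambda^8)\big)$, every group satisfies
$$tD\,J_{U_g}\preceq\sum_{e\in g}\min(J_{e\cap U_g},t)+Y_g.$$
3. $\sum_ga_gY_g\preceq m^{-b}\sum_{e\in E}a_e\min(J_e,1)$.

### 5.1 Splitting into Pieces

We begin with an unweighted multiset $F$ of at most $m$ hyperedges on $W\subseteq[n]$. We are also given a nonempty set $C\subseteq W$, which will later be held together by much heavier hyperedges. A set is *admissible* if it contains $C$ or is disjoint from $C$.

Put $N=|W\setminus C|$. Let $\pi$ be the measure that gives mass one to each vertex outside $C$ and spreads mass $N$ evenly over $C$. Set
$$\Delta=\frac m{n\Lambda^2},\qquad\eta=\frac{c_b}{\Lambda^2},$$
where $c_b>0$ is a small constant.

A *piece* is an admissible set $U$ together with a multiset $F_U$ of hyperedges assigned to it. Its size is $|F_U|+\Delta\pi(U)$. Within a piece, write $e'=e\cap U$. For $A\subseteq U$ define
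$$\operatorname{cut}(A)=\sum_{e\in F_U}\min(t,|e'\cap A|,|e'\setminus A|),\qquad
\operatorname{vol}(A)=\sum_{e\in F_U}\min(t,|e'\cap A|)+t\Delta\pi(A).$$
Call an admissible $A$ *sparse* if
$$\operatorname{cut}(A)<\eta\min\big(\operatorname{vol}(A),\operatorname{vol}(U\setminus A)\big).$$

Start from the piece $(W,F)$. While some piece has a sparse set $A$, split it into $A$ and $U\setminus A$, and assign each hyperedge to a side containing at least half of $e'$.

**Lemma 5.2.** At most $4\eta\Lambda(|F|+2\Delta N)$ hyperedges have $t$ or more vertices outside their final piece.

*Proof.* Consider either side $A$ of a split. A hyperedge assigned to the other side contributes equally to $\operatorname{vol}(A)$ and $\operatorname{cut}(A)$. Thus $\operatorname{vol}(A)\le t\operatorname{size}(A)+\operatorname{cut}(A)$. Since the split is sparse and $\eta\le\frac12$, we get $\operatorname{cut}(A)\le2\eta t\operatorname{size}(A)$.

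Charge the cut to the side of smaller size. Size is additive and starts at $|F|+2\Delta N\le3m$. Every piece created has size at least $\Delta$. So each unit of size is charged at most $\log_2(3m/\Delta)\le2\Lambda$ times, and the cuts total at most $4\eta t\Lambda(|F|+2\Delta N)$. A hyperedge that loses at least $t$ vertices contributes at least $t$ to this total. ∎

### 5.2 From Cuts to Harmonic Levels

Fix a final piece and let $C'=C\cap U$. Let $\mathcal G$ be the convex hull of the weighted graphs
$$\sum_{e\in F_U}M_e+3mK_{C'},$$
where each $M_e$ is a matching in $e'$ with at most $t$ edges. Put $\gamma=\eta^2t\Delta/4$, and note that $\gamma\le m$.

**Lemma 5.3.** Every $x\in\mathbb R^U$ satisfies $\max_{G\in\mathcal G}x^{\mathsf T}L_Gx\ge\gamma\operatorname{Var}(x)$.

*Proof.* Let $\mathcal E(x)=\sum_e\max_{M_e}\sum_{uv\in M_e}(x_u-x_v)^2$. First suppose that $x$ is constant on $C'$, so its level sets are admissible.

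Let $c$ be the least value of $x$ with $\operatorname{vol}\{x>c\}\le\operatorname{vol}\{x\le c\}$. By minimality, also $\operatorname{vol}\{x<c\}\le\operatorname{vol}\{x\ge c\}$. Volume is monotone, so every admissible subset $A$ of $\{x>c\}$ or of $\{x<c\}$ has $\operatorname{cut}(A)\ge\eta\operatorname{vol}(A)$.

Sort $e'$ by $x$. Let $M_e$ match the $i$th largest vertex to the $i$th smallest, for $i\le\min(t,|e'|/2)$. A level set $A$ of $x$ cuts exactly $\min(t,|e'\cap A|,|e'\setminus A|)$ edges of $M_e$.

Put $y=(x-c)_+$ and $\|y\|_\pi^2=\sum_v\pi(v)y_v^2$. Let $T$ be the sum, over $e$, of the $\min(t,|e'|)$ largest values of $y^2$ on $e'$. Integrating the cut bound over the sets $\{y^2>s\}$ and applying Cauchy–Schwarz gives
$$\eta\big(T+t\Delta\|y\|_\pi^2\big)\le\sum_e\sum_{uv\in M_e}|y_u^2-y_v^2|\le\Big(4T\sum_e\sum_{uv\in M_e}(y_u-y_v)^2\Big)^{1/2}.$$
By the AM–GM inequality,
$$\sum_e\sum_{uv\in M_e}(y_u-y_v)^2\ge\eta^2t\Delta\|y\|_\pi^2.$$
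This also holds if $T=0$, since then $\|y\|_\pi=0$. Adding the same bound for $(c-x)_+$ yields $\mathcal E(x)\ge4\gamma\|x-c\|_\pi^2$.

Next, $\operatorname{Var}(x)\le2\|x-c\|_\pi^2$. This is immediate if $C'$ is empty. Otherwise, center $x$ at its value $x_C$ on $C$. Then use $(x_v-x_C)^2\le2(x_v-c)^2+2(x_C-c)^2$ for the at most $N$ remaining vertices. Therefore $\mathcal E(x)\ge2\gamma\operatorname{Var}(x)$.

For general $x$, write $x=\bar x+z$, where $\bar x$ is obtained by averaging $x$ over $C'$. We have $\operatorname{Var}(x)=\operatorname{Var}(\bar x)+\|z\|^2$ and
$$\mathcal E(\bar x)\le2\mathcal E(x)+2\mathcal E(z)\le2\mathcal E(x)+4m\|z\|^2.$$
Hence $\gamma\operatorname{Var}(x)\le\mathcal E(x)+3m\|z\|^2$. The lemma follows because $\|z\|^2\le x^{\mathsf T}L_{K_{C'}}x$. ∎

The maximizing graph depends on $x$. We now replace it by a single graph.

**Lemma 5.4.** For some $D=\Theta_b\big(m/(n\Lambda^8)\big)$, every final piece satisfies
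$$tD\,J_U\preceq\sum_{e\in F_U}\min(J_{e'},t)+2m^3J_{C'}.$$

*Proof.* Assume $|U|\ge2$. Let $X$ be a real positive semidefinite matrix with trace one and $X\mathbf 1=0$. Draw a Gaussian vector $x$ with covariance $X$. Let $\zeta$ be the maximum of $(x_u-x_v)^2/\mathbb E(x_u-x_v)^2$ over the pairs with nonzero denominator. Then $\mathbb E\zeta=O(\Lambda)$. By Lemma 5.3,
$$\gamma\|x\|^2\le\zeta\max_{G\in\mathcal G}\operatorname{tr}(L_GX).$$
Taking expectations shows that the maximum is $\Omega(\gamma/\Lambda)$ for every $X$.

By the minimax theorem, some $G\in\mathcal G$ has spectral gap $\Omega(\gamma/\Lambda)$. Lemmas 3.2 and 3.1(2) now give
$$\Omega(\gamma/\Lambda^2)\,J_U\preceq\mathcal L_G\preceq2\sum_{e\in F_U}\min(J_{e'},t)+3m^3J_{C'}.$$
Substitute the value of $\gamma$. ∎

### 5.3 Extension to Weighted Hypergraphs

*Proof of Theorem 5.1.* Say that $e$ has class $i$ if $2^i\le a_e<2^{i+1}$. Let $\mathcal P_i$ be the partition of $[n]$ into connected components of the hyperedges of class at least $i$. Put $B=(b+8)\Lambda$.

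Consider each $i$ and each $W\in\mathcal P_i$ that contains hyperedges of class $i$. Run the splitting procedure on those hyperedges, with $C$ a largest block of $\mathcal P_{i+B}$ inside $W$. The groups are the nonempty multisets $F_U$ of the final pieces. Set
$$U_g=U,\qquad a_g=2^i,\qquad Y_g=2m^3J_{C\cap U}.$$
Item 2 is Lemma 5.4.

If $v\in W\setminus C$, then the block of $v$ at least doubles in size between $\mathcal P_{i+B}$ and $\mathcal P_i$. For a fixed $v$, this happens for at most $\log_2n$ indices $i$ in each residue class modulo $B$. So the numbers $N$ sum to at most $Bn\Lambda$ over all runs. By Lemma 5.2, the number of exceptions in item 1 is at most
$$4\eta\Lambda(m+2\Delta Bn\Lambda)=4c_b(2b+17)\,m/\Lambda.$$
This is at most $m/(10\Lambda)$ for small $c_b$.

Finally, each $C$ is connected by hyperedges of weight at least $2^{i+B}$. Lemma 3.3 gives
$$a_gY_g\preceq2^{-B}\cdot16m^6\ln(2m)\sum_ea_e\min(J_e,1).$$
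There are at most $m$ groups and $2^{-B}\le m^{-b-8}$, so item 3 follows. ∎

## 6 Sparsifying Subadditive Penalties

*Proof of Theorem 1.2.* Delete the terms that are zero. Every remaining penalty has $\phi_e(1)>0$. For $1\le j\le t$ we have $\phi_e(t)\le\lceil t/j\rceil\phi_e(j)$. Together with monotonicity, this gives
$$\frac{\phi_e(t)}t\min(j,t)\le2\phi_e(j)\qquad\text{for all }j\ge0,\ t\ge1.\tag{2}$$

Let $L=\lfloor\log_2n\rfloor$. For each $s=0,\dots,L$, apply Theorem 5.1 with $t=2^s$, $a_e=\phi_e(t)$ and $b=0$. By items 2 and 3 and by (2), the groups at each scale satisfy
$$\sum_ga_gJ_{U_g}\preceq\frac2{tD}\sum_e\phi_e(t)\min(J_e,t)\preceq\frac4DH.\tag{3}$$

Let $E'$ consist of the hyperedges that satisfy item 1 at every scale. There are at most $2\Lambda$ scales, so $|E'|\ge4m/5$.

For $e\in E'$, let $e_s$ be the intersection of $e$ with its clusters at scales $0,\dots,s$, and put $e_{L+1}=\emptyset$. Then $e_0=e$ and $|e_s\setminus e_{s+1}|<2^{s+1}$ for $0\le s\le L$. Define
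$$X_{e,s}=\phi_e(J_{e_s})-\phi_e(J_{e_{s+1}}),\qquad\text{so that}\qquad\sum_sX_{e,s}=\phi_e(J_e).$$
The two levels in $X_{e,s}$ commute. Thus Lemma 3.1(1), monotonicity and subadditivity give
$$0\preceq X_{e,s}\preceq\phi_e(2^{s+1})\le4a_g,$$
where $g$ is the group of $e$ at scale $s$. Moreover, $X_{e,s}$ lies in $\mathbb C[\mathfrak S_{U_g}]$ and vanishes on $\ker J_{U_g}$.

Choose one uniform sign $\sigma_e$ for each $e\in E'$. Put $\delta=\Lambda/\sqrt D$, and apply Lemma 4.1 to each group with $\theta=\delta/(4a_g)$:
$$\pm\sum_{e\in g\cap E'}\sigma_eX_{e,s}\preceq\delta\sum_{e\in g\cap E'}X_{e,s}+\frac{40\ln m}\delta\,a_gJ_{U_g}.$$
There are at most $m^2$ groups over all scales, so these bounds hold simultaneously with positive probability. Sum them and use (3):
$$\pm\sum_{e\in E'}\sigma_e\phi_e(J_e)\preceq O\Big(\delta+\frac{\Lambda^2}{\delta D}\Big)H=O\big(\Lambda^5\sqrt{n/m}\big)H.$$
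Lemma 2.3 with $n_0=n$, $c=5$ and $\kappa=2$ completes the proof. ∎

Corollary 1.4 is the case $\phi_e(j)=w_e\min(j,1)$ in the regular representation.

## 7 Extension to Power Penalties

In this section all operators act on qubits, and constants may depend on $p$.

### 7.1 Subsampling Qubits

Let $R$ contain each vertex independently with probability $q$. For any function $f$, the element $\mathbb E_Rf(J_{A\cap R})$ is central in $\mathbb C[\mathfrak S_A]$. On qubits, the eigenspace $J_A=j$ contains only one type of irreducible representation. So this element acts there as the scalar $\mathbb Ef(Z)$, where $Z$ is the outcome of choosing $R$ and measuring $J_{A\cap R}$ in any state of level $j$.

**Lemma 7.1.** The variable $Z$ is stochastically dominated by $\operatorname{Bin}(j,q)$, and $\mathbb E(Z-qj)^2\le6qj$.

The computation below resembles the second-moment analysis of spectrum estimation in [OW16].

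*Proof.* Let $a=|A|$. Choose a state of level $j$ supported on strings of Hamming weight $j$. Measure $J_{A\cap R}$ together with the numbers $N_1$ and $N_0$ of ones and zeros in $A\cap R$. These observables commute. The total spin is at least $|N_1-N_0|/2$, so $Z\le N_*:=\min(N_1,N_0)$. The counts are independent, with laws $\operatorname{Bin}(j,q)$ and $\operatorname{Bin}(a-j,q)$. This proves the domination.

Since $\mathbb E_R\mathcal L_{K_{A\cap R}}=q^2\mathcal L_{K_A}$,
$$\mathbb E[Z(N_1+N_0+1-Z)]=q^2j(a+1-j)\ge\mathbb E[N_1N_0].$$
Rearranging gives
$$\mathbb E(N_*-Z)^2\le\mathbb E[(N_1-Z)(N_0-Z)]\le\mathbb EZ\le qj.$$
As $a-j\ge j$, we can couple $N_0$ to be at least a variable $N_2\sim\operatorname{Bin}(j,q)$. Then $\min(N_1,N_2)\le N_*\le N_1$, so $\mathbb E(N_*-qj)^2\le2qj$. The two estimates combine to give $6qj$. ∎

In particular,
$$\mathbb E_RJ_{A\cap R}\preceq qJ_A.\tag{4}$$

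For each power of two $t\le r$, let $\chi_t$ be the piecewise linear function that vanishes outside $[t/2,2t]$ and equals one at $t$. Put $f_t(x)=x^p\chi_t(x)$. Then $f_t\le(2t)^p$, and $f_t$ is $O(t^{p-1})$-Lipschitz. Since $J_e\preceq r/2$, we have $\sum_tf_t(J_e)=J_e^p$.

**Lemma 7.2.** Let $\delta>0$ be sufficiently small and $q=\min(1,1/(\delta^2t))$. Then
$$\pm\big(\mathbb E_Rf_t(J_{A\cap R}/q)-f_t(J_A)\big)\preceq O(\delta)J_A^p.$$

*Proof.* We may assume $q<1$. On level $j\ge t/12$, Lemma 7.1 bounds the difference by
$$O\big(t^{p-1}\sqrt{j/q}\big)=O\big(\delta t^{p-1}\sqrt{jt}\big)=O(\delta j^p).$$
On level $j<t/12$ we have $f_t(j)=0$. The Chernoff bound gives
$$\mathbb Ef_t(Z/q)\le(2t)^p\Pr[Z\ge qt/2]\le(2t)^p(6j/t)^{1/(2\delta^2)}.$$
This is $O(\delta j^p)$ because $6j/t<\frac12$. ∎

### 7.2 Building the Sparsifier

*Proof of Theorem 1.3(1).* We use Lemma 2.3 with $n_0=n\beta$, $c=9$ and $\kappa=p+4$. Put
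$$\delta=\Lambda^8(n\beta/m)^{1/(p+4)}.$$
We must find signs with error $O(\Lambda\delta)$, and may assume that $\delta$ is sufficiently small.

For each power of two $t\le r$, apply Theorem 5.1 with trimming parameter $\lceil\delta t\rceil$, weights $w_e$ and $b=\lceil p\rceil$. Let $E'$ be the hyperedges that satisfy item 1 at every scale, so $|E'|\ge4m/5$. Give them independent uniform signs.

**Trimming.** Fix $t$ and a group $g$ at that scale. Write $U=U_g$, $a=a_g$ and $e'=e\cap U$. For $e\in g\cap E'$ we have $0\preceq J_e-J_{e'}\preceq\delta t$. Both $f_t(J_e)$ and $f_t(J_{e'})$ vanish where $J_e\le t/2$. Hence
$$\pm\big(f_t(J_e)-f_t(J_{e'})\big)\preceq O(\delta)J_e^p.\tag{5}$$
It remains to compare
$$S_g=\sum_{e\in g\cap E'}\sigma_ew_ef_t(J_{e'})\qquad\text{with}\qquad H_g=\sum_{e\in g}w_eJ_{e'}^p.$$

**Concentration on a subsample.** With $q$ as in Lemma 7.2, let $X_e^R=w_ef_t(J_{e'\cap R}/q)$. Then $0\preceq X_e^R\preceq2a(2t)^p$. For each $R$, apply Lemma 4.1 on $U\cap R$ with $\theta=\delta/(2a(2t)^p)$. With probability at least $1-m^{-6}$,
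$$\pm\sum_{e\in g\cap E'}\sigma_eX_e^R\preceq\delta\sum_{e\in g\cap E'}X_e^R+O(at^p\Lambda/\delta)\,J_{U\cap R}.$$
By Markov's inequality and a union bound over at most $m^2$ groups, we can fix signs so that, for every group at every scale, this fails on a set of $R$ of probability at most $m^{-3}$. For those $R$, the left side is still at most $O(mat^p)J_U$.

Average over $R$, using Lemma 7.2, (4), $qt\le\delta^{-2}$ and $t\le m$. This gives
$$\pm S_g\preceq O(\delta)H_g+O(at^{p-1}\Lambda/\delta^3)J_U.$$
Let $Q$ be the projection onto $J_U>t/2$. It commutes with every operator here, and $S_g=S_gQ$. Therefore
$$\pm S_g\preceq O(\delta)H_g+O(t^{p-1}\Lambda/\delta^3)\,aJ_UQ.\tag{6}$$

**A lower bound on the energy.** Theorem 5.1(2) gives $\sum_{e\in g}J_{e'}\succeq\delta tDJ_U-Y_g$. Put $s=\delta t^2D/(4m)$ and $u=\max(1,s)$. On the range of $Q$ we have $ms\le\delta tDJ_U/2$. Every integer $j\ge0$ satisfies both $j^p\ge j$ and $j^p\ge s^{p-1}(j-s)$. Using the first inequality if $s\le1$ and the second otherwise,
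$$H_g\succeq H_gQ\succeq au^{p-1}\big(\tfrac12\delta tDJ_U-Y_g\big)Q.$$
Since $Y_g$ commutes with $Q$, substituting in (6) gives
$$\pm S_g\preceq O(\delta)H_g+O\Big(\frac\Lambda{\delta^4D}\Big)t^{p-2}\big(u^{1-p}H_g+aY_g\big).\tag{7}$$

**Summing up.** If $p\le2$ or $t\le\sqrt n$, then $t^{p-2}u^{1-p}\le\beta$. Otherwise $\beta=n^{p/2-1}$, and $u=\Omega\big(\delta t^2/(n\Lambda^8)\big)$ gives
$$t^{p-2}u^{1-p}=O\big((\Lambda^8/\delta)^{p-1}n^{p-1}t^{-p}\big)=O\big((\Lambda^8/\delta)^{p-1}\beta\big).$$
At each scale, $\sum_gH_g\preceq H$. Also $t^{p-2}\sum_ga_gY_g\preceq H$, by Theorem 5.1(3). Thus (5) and (7) imply
$$\pm\sum_{e\in E'}\sigma_ew_ef_t(J_e)\preceq O\Big(\delta+\frac{n\beta\Lambda^{8p+1}}{m\delta^{p+3}}\Big)H=O(\delta)H.$$
Summing over the $O(\Lambda)$ scales gives the required error. ∎

### 7.3 A Matching Lower Bound

*Proof of Theorem 1.3(2).* A path needs all $n-1$ of its edges, since each edge is the only one with positive energy on some basis state. So we may assume that $p>2$ and that $t=\lfloor\min(r,\sqrt n)/2\rfloor$ is large.

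Fix a set $C$ of $t$ vertices. Let $M=\lfloor c\,nt^{p-2}\rfloor$ for a small constant $c>0$. Choose $2M$ independent uniform $t$-subsets $P_i$ of $[n]\setminus C$. For $i\ne j$,
$$\Pr[|P_i\cap P_j|\ge\ell]\le\frac{(2t^2/n)^\ell}{\ell!}.$$
Since $2t^2/n\le\frac12$, it follows that $\mathbb E|P_i\cap P_j|^p=O(t^2/n)$. For small $c$, Markov's inequality shows that each $i$ satisfies
$$\sum_{j\ne i}|P_i\cap P_j|^p\le\tfrac1{10}(t/2)^p$$
with probability at least $\frac12$. Fix an outcome with $M$ such indices and keep only those. Let $e_i=C\cup P_i$ and $H=\sum_iJ_{e_i}^p$. The rank is $2t\le r$.

Consider the basis state $|P_i\rangle$. Its energy under $\mathcal L_{K_{e_i}}$ is $t^2$, and $\mathcal L_{K_{e_i}}\preceq2tJ_{e_i}$. By Jensen's inequality,
$$\alpha:=\langle P_i|J_{e_i}^p|P_i\rangle\ge(t/2)^p.$$
The number $\alpha$ does not depend on $i$. On the same state, $J_{e_j}$ is at most the number $|P_i\cap P_j|$ of ones in $e_j$. So all other terms together have energy at most $\alpha/10$.

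Let $\mu$ be the weights of a $\frac12$-sparsifier. The upper bound on $|P_i\rangle$ forces $\mu_i\le\frac32\cdot\frac{11}{10}<2$ for every $i$. If some $\mu_i$ were zero, $|P_i\rangle$ would have energy at most $\alpha/5$ in the sparsifier, contradicting the lower bound. Hence all $M=\Omega(n\beta)$ terms are needed. ∎

## 8 Conclusion

Nondecreasing subadditive functions of the harmonic level admit near-linear sparsifiers at every rank. On qubits, so do powers up to the square, and higher powers do not. Several questions remain.

**Dependence on the error.** Theorem 1.3 is tight in $n$ and $r$ up to logarithms, but it pays $\varepsilon^{-(p+4)}$. Does $\varepsilon^{-2}$ suffice for $1<p\le2$?

**Higher local dimension.** Lemma 7.1 uses that qubit states involve only two-row partitions. An analogue for all partitions should extend Theorem 1.3 to the full group algebra.

**Algorithms.** Our theorems are stated as existence results. Can the decomposition of Section 5 be found in time near-linear in $\sum_e|e|$?
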